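# A Short Analysis of the Iterated Method of Weighting for Equality-Constrained Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Van Loan's error formula and error bounds for the iteration that improves a weighted solution to the problem of minimizing $\|Ax-b\|_2$ subject to $Bx=d$. Exact arithmetic is assumed, and the null spaces of $A$ and $B$ must meet only at zero. The nonzero matrix $B$ may have any rank. The iteration is regarded as starting one step early, at an unconstrained least-squares solution, so that no separate analysis of the weighted solution is needed. The error formula and the bounds then come from a single recurrence. The generalized singular value decomposition plays no part in the convergence proof and serves only to express the results in their original form.

## 1. Introduction

Let $A\in R^{m\times n}$ $(m\ge n)$, $b\in R^m$, $0\ne B\in R^{p\times n}$ and $d\in R^p$ be given. Our subject is the LSE problem

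$$\min_{Bx=d}\|Ax-b\| , \tag{1.1}$$

where $\|\cdot\|$ always denotes the 2-norm. Throughout we suppose that

$$N(A)\cap N(B)=\{0\}. \tag{1.2}$$

We write $t=\operatorname{rank}(B)$. The usual case is $t=p$, but dependent or incompatible constraints cost nothing extra. Accordingly, let $x_{LSE}$ minimize $\|Ax-b\|$ among the minimizers of $\|Bx-d\|$. These form a translate of $N(B)$, so $x_{LSE}$ is unique by (1.2). It solves (1.1) whenever $Bx=d$ is compatible.

The method of weighting approximates $x_{LSE}$ by the solution $x(\mu)$ of

$$\min_x\left\|\begin{pmatrix}\mu B\\ A\end{pmatrix}x-\begin{pmatrix}\mu d\\ b\end{pmatrix}\right\| ,\qquad \mu>0 . \tag{1.3}$$

Since a very large $\mu$ is numerically hazardous, Van Loan [13, Algorithm 4.2] proposed keeping $\mu$ fixed and correcting $x(\mu)$ repeatedly.

**Algorithm 1.1**

Set $x^{(1)}=x(\mu)$. For $k=1,2,\ldots$ set $x^{(k+1)}=x^{(k)}+\Delta x^{(k)}$, where $\Delta x^{(k)}$ solves

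$$\min_z\left\|\begin{pmatrix}\mu B\\ A\end{pmatrix}z-\begin{pmatrix}\mu (d-Bx^{(k)})\\ 0\end{pmatrix}\right\| . \tag{1.4}$$

The main theorem of [13] is an exact expression for $x^{(k)}-x_{LSE}$, which shows that the algorithm converges for every $\mu>0$. In the technical report, whose numbering we use, this is equation (4.2), and the resulting bounds are Corollary 4.3. The proof there builds the generalized singular value decomposition (GSVD) from the CS decomposition. It then solves (1.1) and (1.3) in closed form, subtracts the two solutions to start an induction, and expands the residuals to obtain the bounds.

Most of this work can be avoided by one observation: *$x(\mu)$ is itself the result of a correction step (1.4), applied to any solution of the unconstrained problem $\min\|Ax-b\|$.* The error at that earlier starting point does not depend on $\mu$. Moreover, the length of its image under $A$ is just the constant needed in the bounds.

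Our tools are classical. The error recurrence for $k\ge2$ is already in [13]. Algorithm 1.1 can be viewed as the method of multipliers of Hestenes [8] and Powell [11], or as iterated Tikhonov regularization (Golub [7]) with a general penalty term (Buccini, Donatelli and Reichel [3]). Multiplying an error equation by the error is a standard device for multiplier methods; see Fortin and Glowinski [6]. Recent convergence estimates for such methods are given in [5] and [10]. The subspace $W$ used below is the range of Eldén's weighted pseudoinverse [4], and shifting by an unconstrained solution is a known way to describe $x_{LSE}$; see Li [9, Theorem 3.2]. Stewart [12] analyzes (1.3) through the QR factorization. Barlow [1] and Barlow and Vemulapati [2] study the iteration in floating-point arithmetic, which we do not consider. What we contribute is a shorter route to the complete results of Van Loan's analysis.

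The recurrence is derived in §2. It gives the error formula in §3 and, by an independent argument, convergence and the bounds in §4. Two examples and a comparison of the proofs appear in §5.

## 2. A Recurrence for the Error

Let $x^{(0)}$ be any minimizer of $\|Ax-b\|$. It is used only in the analysis and is never computed. The optimality conditions for $x^{(0)}$ and $x_{LSE}$ are

$$A^TAx^{(0)}=A^Tb,\qquad B^TBx_{LSE}=B^Td, \tag{2.1}$$

$$(Az)^T(b-Ax_{LSE})=0\quad\text{for all } z\in N(B). \tag{2.2}$$

The matrix $M=A^TA+\mu^2B^TB$ is positive definite by (1.2). Define

$$e^{(k)}=x^{(k)}-x_{LSE},\qquad W=\{\,w\in R^n : (Az)^TAw=0 \text{ for all } z\in N(B)\,\}.$$

**Lemma 2.1**

For all $k\ge0$ we have $e^{(k)}\in W$, and for all $k\ge1$

$$(A^TA+\mu^2B^TB)\,e^{(k)}=A^TA\,e^{(k-1)} . \tag{2.3}$$

**Proof**

For $k\ge2$ the normal equations of (1.4) read $M(x^{(k)}-x^{(k-1)})=\mu^2B^T(d-Bx^{(k-1)})$, that is,

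$$Mx^{(k)}=A^TAx^{(k-1)}+\mu^2B^Td .$$

This also holds for $k=1$, where by (2.1) it is the normal equation of (1.3). Again by (2.1), $Mx_{LSE}=A^TAx_{LSE}+\mu^2B^Td$. Subtraction gives (2.3).

If $z\in N(B)$, then (2.3), (2.1) and (2.2) give in turn

$$z^TA^TAe^{(k)}=z^TA^TAe^{(0)}=z^TA^T(b-Ax_{LSE})=0 . \qquad\Box$$

## 3. An Exact Expression for the Error

Van Loan's formula is phrased in terms of a GSVD, so we need the notation. Let $\sigma_n>0$ be the smallest singular value of $\binom AB$. For our purposes a GSVD consists of a nonsingular $X=[x_1,\ldots,x_n]$ with $\|X\|=1$, orthonormal vectors $u_1,\ldots,u_n$, orthonormal vectors $v_1,\ldots,v_t$, and numbers $\alpha_i,\beta_i\ge0$ such that

$$Ax_i=\alpha_iu_i\ \ (i\le n),\qquad Bx_i=\beta_iv_i\ \ (i\le t),\qquad Bx_i=0\ \ (i>t), \tag{3.1}$$

$$\beta_1\ge\cdots\ge\beta_t>0=\beta_{t+1}=\cdots=\beta_n,\qquad \alpha_i^2+\beta_i^2=\sigma_n^2 . \tag{3.2}$$

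Existence follows from the usual simultaneous diagonalization. Write $A^TA+B^TB=R^TR$ with $R$ square, so that $\|R^{-1}\|=1/\sigma_n$. Choose an orthogonal $Z$ that diagonalizes $(BR^{-1})^T(BR^{-1})$ with the eigenvalues in nonincreasing order, and put $X=\sigma_nR^{-1}Z$. Then $(BX)^T(BX)$ is diagonal, and hence so is $(AX)^T(AX)=\sigma_n^2I-(BX)^T(BX)$. Let $\alpha_i$ and $\beta_i$ be the column lengths of $AX$ and $BX$. Normalize the nonzero columns to get the $u_i$ and $v_i$, and complete the $u_i$ to an orthonormal set of $n$ vectors.

What follows holds for every choice satisfying (3.1) and (3.2), including the one in [13]. Let $q$ be the number of zero $\alpha_i$. By (3.2) these are $\alpha_1,\ldots,\alpha_q$, and $q\le t$. Set

$$\mu_i=\alpha_i/\beta_i,\qquad \rho_i=u_i^Tb-\mu_iv_i^Td\qquad(i=1,\ldots,t),$$

so that $\mu_1\le\cdots\le\mu_t$. If $w=\sum c_jx_j\in W$ and $i>t$, then $x_i\in N(B)$ and so $0=(Ax_i)^TAw=\sigma_n^2c_i$. Thus

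$$W\subseteq\operatorname{span}\{x_1,\ldots,x_t\}. \tag{3.3}$$

**Theorem 3.1** (Van Loan)

If (1.2) holds and $\mu>0$, then for all $k\ge1$ the iterates of Algorithm 1.1 satisfy

$$x^{(k)}-x_{LSE}=\sum_{i=q+1}^{t}\frac{\rho_i}{\alpha_i}\left(\frac{\mu_i^2}{\mu_i^2+\mu^2}\right)^{k}x_i . \tag{3.4}$$

**Proof**

By Lemma 2.1 and (3.3) we may write $e^{(k)}=\sum_{i\le t}c_i^{(k)}x_i$ for $k\ge0$. Multiplying (2.3) by $x_i^T/\beta_i^2$ gives

$$(\mu_i^2+\mu^2)\,c_i^{(k)}=\mu_i^2\,c_i^{(k-1)} .$$

For $i\le q$ this says that $c_i^{(k)}=0$ when $k\ge1$. For $q<i\le t$, multiply the two equations (2.1) by $x_i^T$. They show that the coefficient of $x_i$ is $u_i^Tb/\alpha_i$ in $x^{(0)}$ and $v_i^Td/\beta_i$ in $x_{LSE}$. Hence

$$c_i^{(0)}=\rho_i/\alpha_i\qquad(q<i\le t), \tag{3.5}$$

and (3.4) follows. $\Box$

## 4. Convergence and Error Bounds

The next theorem uses nothing from §3. A vector $w\in W\cap N(B)$ satisfies $\|Aw\|^2=0$, and so it vanishes by (1.2). Thus $B$ is one-to-one on $W$, and there are constants $\gamma,\kappa\ge0$ with

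$$\|Aw\|\le\gamma\|Bw\|,\qquad \|w\|\le\kappa\|Bw\|\qquad\text{for all } w\in W. \tag{4.1}$$

**Theorem 4.1**

Assume (1.2) and $\mu>0$, and let $\gamma$ and $\kappa$ satisfy (4.1). Put $\theta=\gamma^2/(\gamma^2+\mu^2)<1$ and $\Delta_0=\|Ae^{(0)}\|$. Then for all $k\ge1$ (with $\theta^0=1$),

$$\|Be^{(k)}\|\le\frac{\Delta_0}{2\mu}\,\theta^{k-1},\qquad \|e^{(k)}\|\le\kappa\,\frac{\Delta_0}{2\mu}\,\theta^{k-1}, \tag{4.2}$$

$$0\le\|b-Ax_{LSE}\|-\|b-Ax^{(k)}\|\le\|Ae^{(k)}\|\le\Delta_0\,\theta^k . \tag{4.3}$$

**Proof**

Let $a_k=\|Ae^{(k)}\|$ and $h_k=\|Be^{(k)}\|$. Taking the inner product of (2.3) with $e^{(k)}$ and applying the Cauchy–Schwarz inequality, we get

$$a_k^2+\mu^2h_k^2\le a_k\,a_{k-1}. \tag{4.4}$$

Suppose $a_k>0$. The left side is at least $2\mu a_kh_k$. It is also at least $a_k^2/\theta$, because $0<a_k\le\gamma h_k$ by Lemma 2.1 and (4.1). Therefore

$$h_k\le\frac{a_{k-1}}{2\mu},\qquad a_k\le\theta\,a_{k-1}.$$

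Both inequalities also hold if $a_k=0$, for then (4.4) forces $h_k=0$. Since $a_0=\Delta_0$ and $\|e^{(k)}\|\le\kappa h_k$, we have (4.2) and the last inequality in (4.3). The middle one is the triangle inequality.

It remains to prove the first inequality in (4.3). The vector $r=b-Ax^{(0)}$ is orthogonal to the range of $A$, so

$$\|b-Ax_{LSE}\|^2=\|r\|^2+\|Ae^{(0)}\|^2,\qquad \|b-Ax^{(k)}\|^2=\|r\|^2+\|Ae^{(0)}-Ae^{(k)}\|^2 . \tag{4.5}$$

By (2.3), $Ae^{(k)}=H^kAe^{(0)}$ with $H=AM^{-1}A^T$. Now $H$ is a diagonal block of the orthogonal projector onto the range of $\binom{\mu B}{A}$, so it is symmetric with eigenvalues in $[0,1]$. Hence $\|I-H^k\|\le1$, and the second quantity in (4.5) does not exceed the first. $\Box$

To recover the bounds in their original form we have only to identify the constants.

**Corollary 4.2** (Van Loan)

Assume (1.2) and $\mu>0$. In the notation of §3, let $m_\mu=\mu_t^2/(\mu_t^2+\mu^2)$ and $\Delta=(\rho_1^2+\cdots+\rho_t^2)^{1/2}$. Then for all $k\ge1$,

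$$\|x^{(k)}-x_{LSE}\|\le\frac{\Delta}{2\mu}\,\frac1{\beta_t}\,m_\mu^{k-1}, \tag{4.6}$$

$$\|Bx_{LSE}-Bx^{(k)}\|\le\frac{\Delta}{2\mu}\,m_\mu^{k-1}, \tag{4.7}$$

$$0\le\|b-Ax_{LSE}\|-\|b-Ax^{(k)}\|\le\frac{\Delta}{2\mu}\,\mu_t\,m_\mu^{k-1}. \tag{4.8}$$

If $Bx=d$ is compatible, and in particular if $t=p$, the left side of (4.7) is $\|d-Bx^{(k)}\|$.

**Proof**

By (3.3), each $w\in W$ has the form $\sum_{i\le t}c_ix_i$, and then

$$\|w\|^2\le\sum c_i^2,\qquad\|Aw\|^2=\sum\alpha_i^2c_i^2,\qquad\|Bw\|^2=\sum\beta_i^2c_i^2 .$$

So (4.1) holds with $\gamma=\mu_t$ and $\kappa=1/\beta_t$, which makes $\theta=m_\mu\le\mu_t/(2\mu)$. By (3.5), $\Delta_0^2=\rho_{q+1}^2+\cdots+\rho_t^2\le\Delta^2$. Now apply Theorem 4.1. $\Box$

For $t=p$, statements (3.4) and (4.6)–(4.8) are exactly (4.2)–(4.5) of [13]. For $t<p$ they give the extension to incompatible constraints that is outlined at the end of §4 of that paper.

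## 5. Examples and a Comparison of the Proofs

The constants above cannot be reduced in general. Take $m=n=p=1$, $A=(\mu)$, $B=(1)$, $b=(1)$ and $d=(0)$. Then

$$x_{LSE}=0,\qquad x^{(k)}=2^{-k}/\mu,\qquad \mu_1=\mu,\qquad \beta_1=\Delta=1,$$

and every upper bound in Corollary 4.2 is attained for every $k$.

As a second illustration, consider the data from [13, §3]:

$$A=\begin{pmatrix}1&2\\3&4\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix},\qquad B=(1\ \ {-1}),\qquad d=(2).$$

Here $x^{(0)}=(-1,1)^T$ and $x_{LSE}=\frac1{29}(39,-19)^T$. The space $W$ is the line through $e^{(0)}$, and on it $\|Aw\|^2=\frac2{29}\|Bw\|^2$. Lemma 2.1 therefore gives

$$x^{(k)}-x_{LSE}=\left(\frac{2}{2+29\mu^2}\right)^{k}\frac1{29}\begin{pmatrix}-68\\48\end{pmatrix}.$$

For $k=1$ and large $\mu$ the norm is about $0.2/\mu^2$. This agrees with the orders of magnitude reported in [13, Table 1] for $\mu=10$, $10^3$ and $10^5$.

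Finally, we record where the savings over [13] come from.

(a) *The weighted problem is never solved.* Starting at $x^{(0)}$ makes the first step the same as all the others. The closed form of $x(\mu)$ and its subtraction from that of $x_{LSE}$, equations (2.19) and (2.20) of [13], are no longer prerequisites. The latter is now the case $k=1$ of Theorem 3.1.

(b) *No residual is expanded.* The rate $m_\mu$ and the factor $1/(2\mu)$ are two ways of estimating the left side of the single inequality (4.4). The constant is also slightly better. By (4.5), $\Delta_0^2$ is exactly the increase in the squared residual caused by the constraints, whereas $\Delta^2$ contains the additional terms $\rho_1^2,\ldots,\rho_q^2$.

(c) *Convergence does not depend on the GSVD.* Lemma 2.1 and the first paragraph of the proof of Theorem 4.1 form a complete proof of geometric convergence, for any rank of $B$, from the normal equations and the Cauchy–Schwarz inequality. The GSVD is needed only for statements that mention it, and the CS decomposition is not needed at all.
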